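# A Short Proof of the Central Limit Theorem for Adaptive Perfect Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Henderson and Simon proved a central limit theorem, at rate $n^{-1}\sqrt{\ln n}$, for an adaptive estimator that learns the parameter of a perfect control variate from a sample mean. They assume a finite fourth moment for the averaged observations, a bounded and continuous second derivative for the variance function, and a Lyapunov-type moment bound. We give a short proof under the same assumptions. It uses no martingale central limit theorem, no law of large numbers for conditional variances, and no almost sure limit theorem. Instead, one covariance bound, obtained by halving the runlength, reduces the problem to a scalar recursion for the characteristic function.

**Keywords:** Adaptive Monte Carlo, control variates, central limit theorem, characteristic functions.

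## 1 Introduction

A control variate is a mean-zero random variable that is added to a simulation output $X$ to reduce its variance. Given a parameterized family $Y(u)$ of control variates, one can tune $u$ while the simulation runs. When the smallest achievable variance is positive, such schemes converge, under suitable conditions, at the usual rate $n^{-1/2}$; see [7, 10], and [3] for adaptive importance sampling. For many Markov models, however, the construction in [5] gives a family with a *perfect* member, meaning that $X+Y(u^*)$ is constant for some unknown $u^*$.

Henderson and Simon [6] studied adaptive estimators in this situation. Their central limit theorem [6, Theorem 5] treats the case where $u^*$ is estimated by a sample mean $u_n$. Under moment and smoothness conditions, restated in Theorem 1 below, the error of the resulting estimator is asymptotically normal on the scale $n^{-1}\sqrt{\ln n}$.

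The proof in [6] verifies the hypotheses of the martingale central limit theorem. Most of the effort goes into a law of large numbers for the conditional variances, whose core is the convergence of $(\ln n)^{-1}\sum_{k\le n}(u_k-u^*)^2$. This takes three lemmas, which draw on the strong law, Kolmogorov's convergence criterion, and a moment calculation for an off-diagonal sum. The law of the iterated logarithm then supplies the Lindeberg condition. Cumulative squared errors of this kind are also studied in stochastic approximation [9] and in work on the almost sure central limit theorem [1]. One could shorten the argument by quoting a quadratic strong law such as [1, Theorem 1.1], but it would then rest on two substantial limit theorems. We know of no earlier proof that takes a different route.

Our proof omits both the law of large numbers and the martingale central limit theorem. We show instead that, at each stage, the rescaled squared error $k(u_k-u^*)^2$ is nearly uncorrelated with the complex exponential of the accumulated simulation error. The characteristic function of that error then obeys almost the same recursion as if the conditional variances were deterministic. The only tools are Taylor's formula, the Cauchy–Schwarz inequality, bounded convergence, and Lévy's continuity theorem.

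The ingredients have classical precedents. Expanding a characteristic function one increment at a time is a standard approach to martingale limit theory; see [4]. Removing a block of terms from the exponent in order to weaken dependence is the device used by Tikhomirov [11] for mixing sequences. The decorrelation of normalized partial sums over geometric time scales underlies the almost sure central limit theorem [8]. Our contribution is to combine these ideas in the halving argument of Lemma 2, and to observe that this lemma suffices.

Section 2 illustrates the idea on a small example, and Section 3 fixes the model. Section 4 contains the theorem, its proof, and some extensions. Section 5 concludes.

Throughout, $\Rightarrow$ denotes weak convergence, $i=\sqrt{-1}$, and $\|V\|=(E|V|^2)^{1/2}$.

## 2 An Example

Consider the absorption problem of [6, Section 2] with unit costs and a single transient state, which is left with probability $p\in(0,1)$ at each step. The output $X$ is geometric with mean $\mu=1/p$, and the control variate is $Y(u)=u(1-pX)$. Since
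$$X+Y(u)-\mu=(u-\mu)(1-pX),$$
the parameter $u^*=\mu$ is perfect. Let $u_k$ be the average of the first $k$ outputs. Given those outputs, the next controlled observation has variance $(1-p)(u_k-\mu)^2$.

The difficulty is that $k(u_k-\mu)^2$ does not settle down to a constant. Its limit law is a multiple of a chi-squared law. However, it forgets its past quickly: each doubling of the runlength halves its expected deviation from its mean. Over one doubling, the accumulated simulation error moves by an amount of order 1, which is negligible on its natural scale $\sqrt{\ln n}$. Lemma 2 turns this separation of time scales into an inequality.

## 3 Setting Up the Problem

Let $X$ be a square-integrable real random variable with mean $\mu$. Let $Y(u)$, $u\in\mathbb R$, be a jointly measurable family of square-integrable random variables with mean 0. Put
$$D(u)=X+Y(u)-\mu,\qquad \nu(u)=E\big(D(u)^2\big),$$
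and assume that $\nu(u^*)=0$ for some $u^*$. Let $\xi$ be a random variable with mean $u^*$.

Let $(\mathcal F_n:n\ge0)$ be a filtration. The $n$th replication $(X_n,Y_n(\cdot),\xi_n)$ is a copy of $(X,Y(\cdot),\xi)$ that is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$. Its three components may depend on one another in any way. Starting from an $\mathcal F_0$-measurable $u_0$, define for $n\ge1$
$$u_n=\frac1n\sum_{k=1}^n\xi_k,\qquad \hat X_n=X_n+Y_n(u_{n-1}),\qquad \mathcal A_n=\frac1n\sum_{k=1}^n\hat X_k .$$
Given $\mathcal F_k$, the error $\hat X_{k+1}-\mu$ has the law of $D(u)$ at $u=u_k$. In particular, its conditional mean is 0 and its conditional variance is $\nu(u_k)$.

**Remark 1** Independence of a replication from the past is implicit in [6], where it is needed for $(X_n,Y_n)$ in Proposition 1. We apply the same convention to $\xi_n$, which is simulated in the same step. Remark 2 shows that the theorem does not depend on this reading.

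## 4 The Central Limit Theorem

The following is Theorem 5 of [6]. We interpret $N(0,0)$ as the point mass at 0.

**Theorem 1** *Suppose that $\operatorname{var}\xi=\sigma^2$ and $E(\xi-u^*)^4<\infty$, and that $\nu''$ is bounded and continuous. Suppose also that there are $\delta,\gamma>0$ and $c<\infty$ such that*
$$E|D(u)|^{2+\delta}\le c|u-u^*|^{2+\gamma}\qquad\text{for all }u. \tag{1}$$
*Let $v=\nu''(u^*)\sigma^2/2$. Then, as $n\to\infty$,*
$$\frac1{\sqrt{\ln n}}\sum_{k=1}^n(\hat X_k-\mu)\Rightarrow N(0,v). \tag{2}$$
*If $u_0$ is deterministic, then also*
$$\frac{n^2}{\ln n}\operatorname{var}(\mathcal A_n)\to v. \tag{3}$$

By translation we may take $\mu=u^*=0$. Put $a=\nu''(0)/2$ and $K=\sup|\nu''|/2$, so that $v=a\sigma^2$. Since $\nu\ge0=\nu(0)$, we have $\nu'(0)=0$, and Taylor's formula gives
$$\nu(u)\le Ku^2,\qquad \nu(u)/u^2\to a\quad\text{as }u\to0. \tag{4}$$

Let $S_k=\xi_1+\dots+\xi_k$ and $W_k=ku_k^2=S_k^2/k$. With $B=(3E\xi^4)^{1/2}$,
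$$EW_k=\sigma^2,\qquad EW_k^2=\frac{E\xi^4+3(k-1)\sigma^4}{k}\le B^2. \tag{5}$$

The term $\hat X_1$ does not affect (2), so we work with $M_k=\hat X_2+\dots+\hat X_k$, where $M_1=0$. Its increments are orthogonal, so for $1\le j\le k$,
$$\|M_k-M_j\|^2=\sum_{l=j}^{k-1}E\nu(u_l)\le K\sigma^2\,\frac{k-j}{j}. \tag{6}$$
For real $\theta$, write $Z_k=e^{i\theta M_k}$ and $\varphi_k(\theta)=EZ_k$.

The first lemma is the key step.

**Lemma 2** *Under the conditions of Theorem 1, let $\beta_k(\theta)=E\big(Z_k(W_k-\sigma^2)\big)$ and $C=2B\sigma\sqrt{2K}$. Then $|\beta_k(\theta)|\le C|\theta|$ for all $k\ge1$ and all $\theta$.*

**Proof:** We use induction, starting from $\beta_1=0$. Let $k\ge2$ and $j=\lfloor k/2\rfloor$. Since $E(S_k^2\mid\mathcal F_j)=S_j^2+(k-j)\sigma^2$,
$$E(W_k-\sigma^2\mid\mathcal F_j)=\frac jk\,(W_j-\sigma^2). \tag{7}$$
Writing $Z_k=(Z_k-Z_j)+Z_j$, we obtain
$$\beta_k=E\big((Z_k-Z_j)(W_k-\sigma^2)\big)+\frac jk\,\beta_j. \tag{8}$$
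As $k-j\le2j$, (6) gives $\|Z_k-Z_j\|\le|\theta|\,\|M_k-M_j\|\le|\theta|\sigma\sqrt{2K}$. By Cauchy–Schwarz and (5), the first term on the right of (8) has modulus at most $C|\theta|/2$. So does the second, by the induction hypothesis and $j/k\le1/2$. ■

The second lemma is Taylor's formula for a single replication.

**Lemma 3** *Under the conditions of Theorem 1, there is a function $w$ such that*
$$Ee^{i\theta D(u)}=1-\tfrac12\theta^2u^2\,w(\theta,u),\qquad \nu(u)=u^2\,w(0,u),$$
*where $|w|\le K$ and $w(\theta,u)\to a$ as $(\theta,u)\to(0,0)$.*

**Proof:** We have $e^{ix}=1+ix-x^2\kappa(x)/2$, where $\kappa(x)=2\int_0^1(1-s)e^{isx}\,ds$. Set $w(\theta,0)=a$ and
$$w(\theta,u)=u^{-2}E\big(D(u)^2\kappa(\theta D(u))\big),\qquad u\ne0.$$
The two identities hold because $ED(u)=0$ and $D(0)=0$ almost surely. Since $|\kappa|\le1$, (4) gives $|w|\le K$.

For every $\epsilon>0$ we have $|\kappa(x)-1|\le\min(|x|,2)\le\epsilon+2|x/\epsilon|^\delta$. Taking $\epsilon=|\theta|^{1/2}$ for $\theta\neq0$, and using (1) and (4), we get
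$$|w(\theta,u)-w(0,u)|\le K|\theta|^{1/2}+2c|\theta|^{\delta/2}|u|^\gamma .$$
Finally, $w(0,u)\to a$ by (4). ■

**Proof of Theorem 1:** Conditioning on $\mathcal F_k$ and applying Lemma 3 gives
$$\varphi_{k+1}=\varphi_k-\frac{\theta^2}{2k}E\big(Z_kW_k\,w(\theta,u_k)\big)=\Big(1-\frac{v\theta^2}{2k}\Big)\varphi_k-\frac{\theta^2}{2k}\,r_k(\theta), \tag{9}$$
where
$$r_k(\theta)=E\big(Z_kW_k\,[w(\theta,u_k)-a]\big)+a\beta_k(\theta). \tag{10}$$
By Cauchy–Schwarz and Lemma 2,
$$|r_k(\theta)|\le B\,\|w(\theta,u_k)-a\|+aC|\theta|.$$
Thus $r_k(\theta)$ is uniformly bounded for $|\theta|\le1$. Also $u_k\to0$ in probability, since $Eu_k^2=\sigma^2/k$. Lemma 3 and bounded convergence therefore show that
$$r_k(\theta)\to0\qquad\text{as }(k,\theta)\to(\infty,0). \tag{11}$$

Fix $t\in\mathbb R$, put $\theta=t/\sqrt{\ln n}$, and take $n$ so large that $|\theta|\le 1$ and $v\theta^2\le2$. Solving (9) from $\varphi_1=1$ gives
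$$\varphi_n(\theta)=G_0-\frac{t^2}{2\ln n}\sum_{k=1}^{n-1}\frac{G_k\,r_k(\theta)}{k},\qquad G_k=\prod_{l=k+1}^{n-1}\Big(1-\frac{v\theta^2}{2l}\Big)\in[0,1]. \tag{12}$$
Given $\epsilon>0$, (11) provides a $k_0$ such that $|r_k(\theta)|\le\epsilon$ for all $k>k_0$ once $n$ is large. The sum in (12) then has modulus at most $O(1)+\epsilon\ln n$, so $\varphi_n(\theta)-G_0\to0$.

The numbers $v\theta^2/(2l)$, $1\le l<n$, tend to 0 uniformly, and their sum tends to $vt^2/2$. Hence $G_0\to e^{-vt^2/2}$. The characteristic function of $M_n/\sqrt{\ln n}$ therefore converges pointwise to that of $N(0,v)$, and Lévy's continuity theorem gives (2).

For the variance, take $\theta=0$ in (10) and (11) to get
$$k\,E\nu(u_k)=E\big(W_k\,w(0,u_k)\big)=v+r_k(0)\to v. \tag{13}$$
If $u_0$ is deterministic, orthogonality gives $n^2\operatorname{var}(\mathcal A_n)=\nu(u_0)+\sum_{k=1}^{n-1}E\nu(u_k)$, and (3) follows. ■

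This completes the proof. Each of the following remarks changes one assumption and retains the others.

**Remark 2** Theorem 1 remains true if only $(X_n,Y_n)$ is required to be independent of $\mathcal F_{n-1}$, with the $\xi_n$ merely i.i.d. and adapted. Lemma 2 is the only step affected, and (13) is unchanged because $\beta_k(0)=0$. The weights $G_k$ in (12) are monotone in $k$ and lie in $[0,1]$. By Abel's inequality, it therefore suffices to show that $\sum_{k\le m}\beta_k(\theta)/k=o(\ln n)$, uniformly in $m<n$, when $\theta=t/\sqrt{\ln n}$.

Let $R_k=\sum_{l\le k}(W_l-\sigma^2)/l$. Identity (7) still holds with $\sigma(\xi_1,\dots,\xi_j)$ in place of $\mathcal F_j$, so $\operatorname{cov}(W_j,W_l)\le B^2j/l$ for $j\le l$. Hence $\|R_k\|^2\le2B^2\sum_{l\le k}1/l=O(\ln n)$ for $k<n$. Summing by parts and conditioning as in (9), we find
$$\sum_{k\le m}\frac{\beta_k(\theta)}k=E(Z_mR_m)+\sum_{k<m}\frac{\theta^2}{2k}E\big(Z_kW_k\,w(\theta,u_k)R_k\big).$$
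By Cauchy–Schwarz and $\theta^2\ln n=t^2$, the right side is $O(\sqrt{\ln n})$ uniformly in $m<n$, as required.

**Remark 3** In the model of Section 3, the fourth moment of $\xi$ can be replaced by $\sigma^2<\infty$. Nonnegative random variables are uniformly integrable if they converge weakly and their finite means converge to the finite mean of the limit [2, Theorem 5.4]. By the classical central limit theorem, this applies to $(W_k)$. Consequently $E\big((W_k+\sigma^2)|V|\big)\to0$, uniformly in $k$, as $\|V\|\to0$ with $|V|$ bounded by a fixed constant. This fact replaces the two uses of Cauchy–Schwarz. The first term in (8) is then bounded by some $\omega(\theta)$ that does not depend on $k$ and tends to 0 with $\theta$, so the induction gives $|\beta_k|\le2\omega(\theta)$. The first term in (10) is still bounded and still tends to 0.

**Remark 4** The vector case of [6, Remark 3] needs only a change of notation. Let $u\in\mathbb R^d$, read $|\cdot|$ as the Euclidean norm in the hypotheses, and suppose that the Hessian of $\nu$ is bounded and continuous. Put $q(u)=u'\nabla^2\nu(0)u/2$ and $v=Eq(\xi)$. In Lemma 3, replace $u^2w(\theta,u)$ by $q(u)+|u|^2\rho(\theta,u)$. The same estimates show that $\rho$ is bounded and tends to 0 at the origin. Since $q(S_k)-kv$ is a martingale, Lemma 2 holds, with a different constant, for $\beta_k=E\big(Z_k(kq(u_k)-v)\big)$. The recursion (9) then holds with $r_k=E\big(Z_k\,k|u_k|^2\rho(\theta,u_k)\big)+\beta_k$, and (2) and (3) follow as before.

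The result of [6, Theorem 9] on the weighted estimator
$$\tilde{\mathcal A}_n=\sum_{k=1}^n\frac{2k}{n(n+1)}\hat X_k$$
is also a direct consequence of (13).

**Corollary 4** *Under the conditions of Theorem 1, with $u_0$ deterministic, $n^2\operatorname{var}(\tilde{\mathcal A}_n)\to\nu''(u^*)\sigma^2$.*

**Proof:** By orthogonality and (13),
$$n^2\operatorname{var}(\tilde{\mathcal A}_n)=\frac4{(n+1)^2}\sum_{k=1}^nk^2E\nu(u_{k-1})=\frac4{(n+1)^2}\sum_{k=1}^nk\,(v+o(1))\to2v.\qquad■$$

## 5 Conclusions

The central limit theorem of [6] can be proved without showing that the accumulated conditional variance concentrates. Two facts about doubling the runlength are enough. The accumulated error changes by a bounded amount in mean square, and the expected deviation of $k(u_k-u^*)^2$ from its mean is halved.

Apart from moment calculations, the proof of Theorem 1 uses the sample-mean form of $u_k$ only through the contraction (7). It would be interesting to know whether an approximate version of (7) gives an equally short treatment of perfect control variates tuned by stochastic approximation.
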